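# Dual Decomposition under Asynchrony and Inexactness: Optimal Rate and Sharp Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract—** Su, Wang, Cao, Jia and Liu proved that dual decomposition with delayed messages and $\varepsilon$-accurate subproblem solutions approaches a neighborhood of the optimum at the rate $\mathcal O(1/\sqrt k)$. Their limiting error is at least $2\varepsilon$, and at natural step sizes it grows linearly with the delay. For the same algorithm and averages, under weaker assumptions and for all their step sizes, we improve each of their four estimates to $\mathcal O(1/k)$ and reduce the limiting error. With delays at most $\tau$, dual smoothness constant $L$ and step size $\alpha=1/((2\tau+1)L)$, the limiting error is at most $8\varepsilon/7$ for every $\tau$. We also give matching examples. The worst-case limiting error of the primal value is exactly $\varepsilon/\min\{1,2-\alpha L\}$ without delays. With delays it is $\varepsilon[1+(\frac14+o(1))(\alpha L\tau)^2]$ as $\alpha L\tau\to0$. Finally, no deterministic coordinator reaches accuracy $\mathcal O(\varepsilon)$ in a smaller order of iterations.

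**Index Terms—** Dual decomposition, asynchronous algorithm, inexact subproblem, error floor, lower bound.

## I. Introduction

### A. Background

In dual decomposition based distributed optimization (DD-DO), a coordinator prices the constraints that couple a multi-agent system (MAS), and each agent answers with the decision that is cheapest at those prices. In practice the answers arrive late and are only approximately optimal. One wants to know how fast the error then decreases and where it stops. We call the limiting error the *error floor*.

Su et al. [1, Thm. 9] treat both defects together. Let $k_0$ be their asynchrony parameter, $\varepsilon$ the total subproblem tolerance, $\alpha$ the step size, and $L_D$ their smoothness constant for the dual function. After $k$ time slots, the averaged decision violates the constraints by $\mathcal O(1/\sqrt k)$. The errors in the primal value, the dual value and the scaled squared distance to the solution are at most $N_0+\mathcal O(1/\sqrt k)$, where
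$$N_0=2\varepsilon+\frac{2k_0(k_0+1)\,\alpha L_D}{\big(1-(2k_0+\frac12)\alpha L_D\big)^2}\,\varepsilon. \tag{1}$$
They attribute the loss of the rate $\mathcal O(1/k)$ to the interaction of asynchrony and inexactness. We show that the rate is not lost, and that the interaction affects the floor only at second order.

### B. Related Works

*1) Asynchrony in communication:* With exact subproblems, convergence under bounded delays goes back to Low and Lapsley [2]; see [3] for a fully distributed version. The iteration is then a proximal incremental aggregated gradient method on the dual problem. For that method, Feyzmahdavian and Johansson [4] prove an $\mathcal O(1/k)$ bound on the objective that is linear in the delay.

*2) Inexactness in solving subproblems:* Devolder, Glineur and Nesterov [5] developed the inexact oracle framework and showed that acceleration forces errors to accumulate. Using it, Necoara and Nedelcu [6] obtain the floor $2\varepsilon$ and an $\mathcal O(1/\sqrt k)$ violation for the synchronous method with affine constraints. Yu and Neely [7] prove $\mathcal O(1/k)$ bounds for the exact synchronous method without differentiability, and note that inexactness adds an error term.

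Under strict feasibility, Nedić and Ozdaglar [8] show that the multipliers stay bounded, which gives an $\mathcal O(1/k)$ violation. Valls and Leith [9, Lem. 11] extend this boundedness to perturbed multipliers and inexact minimizers, and [10] treats delays. Thus, under strict feasibility, the order of our feasibility estimate can also be extracted from these arguments. However, they treat the iteration as a subgradient method, and their floors contain a step-size term that remains when $\varepsilon=0$.

### C. Contributions

1) **Convergence rate.** All four estimates of [1, Thm. 9] hold with $\mathcal O(1/k)$ in place of $\mathcal O(1/\sqrt k)$ (Theorem 8). Neither differentiability nor strict feasibility is needed. The resulting iteration complexity is optimal among deterministic coordinators, including its dependence on the delay (Theorem 11).

2) **Sharp error floor.** We replace $N_0$ by an explicit floor $\varepsilon/(1-\omega)$, which is smaller at every step size allowed in [1]. For the primal value, it is exact at every step size in the synchronous case, and exact through second order in $\alpha L\tau$ in the asynchronous case (Theorem 10). It also halves the synchronous floor of [6]. The main idea is that any oscillation of the multipliers forces the decisions to vary, and averaging turns this variation into a gain through strong convexity.

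3) **Necessity of averaging.** Without averaging, the worst-case dual error caused by inexactness is of order $\varepsilon\min\{m,\log k\}$, where $m$ is the number of coupling constraints (Theorem 5 and Proposition 12). This is an analogue, for stale and inexact responses, of known results on the last iterate of the subgradient method [11]–[13]. In that setting, the minimum of dimension and logarithm appears in Beretta et al. [13].

### D. Organization

Sections II and III describe the problem and the algorithm. Section IV proves the upper bounds, Section V gives the matching examples, and Section VI concludes. No estimate from [1] is used in the proofs.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $[\cdot]^+$ is the componentwise positive part. Vector inequalities are componentwise. The vector $e_j$ is the $j$th unit vector, and $\mathbf 1$ is the all-ones vector.

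## II. DD-DO Algorithm in MASs

### A. Primal Problem

Finitely many agents $i\in\mathcal N$ solve
$$\min_{x\in\mathcal X}\ F(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad Ax=\sum_iA_ix_i\le b, \tag{2}$$
where $\mathcal X=\prod_i\mathcal X_i$ and $b\in\mathbb R^m$.

*Assumption A1:*

1) Each $f_i$ is continuous and $c_i$-strongly convex on $\mathcal X_i$, with $c_i>0$.
2) Each $\mathcal X_i$ is a nonempty compact convex subset of a Euclidean space.
3) Some $x^\circ$ in the relative interior of $\mathcal X$ satisfies $Ax^\circ\le b$.

This is weaker than Assumption A1 of [1]. In particular, it allows equality constraints written as pairs of inequalities. Let $x^*$ be the solution of (2), and put $F^*=F(x^*)$, $c_F=\min_ic_i$ and $\|x\|_c^2=\sum_ic_i\|x_i\|^2$.

### B. Dual Decomposition

For $\lambda\in\mathbb R^m$, let $\mathcal L_i(x_i;\lambda)=f_i(x_i)+\langle\lambda,A_ix_i\rangle$. Denote its minimizer over $\mathcal X_i$ by $x_i(\lambda)$ and its minimum by $D_i(\lambda)$. The Lagrangian and the dual function are
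$$\mathcal L(x;\lambda)=F(x)+\langle\lambda,Ax-b\rangle,\qquad D(\lambda)=\sum_iD_i(\lambda)-\langle\lambda,b\rangle .$$
Under A1 there is $\lambda^*\ge0$ with $D^*:=\max_{\lambda\ge0}D(\lambda)=D(\lambda^*)=F^*$ [14, Thm. 28.2]. Consequently $x(\lambda^*)=x^*$ and $\langle\lambda^*,Ax^*-b\rangle=0$. Define
$$h(\lambda)=D^*-D(\lambda),\qquad G_i(x_i;\lambda)=\mathcal L_i(x_i;\lambda)-D_i(\lambda),$$
and $G(x;\lambda)=\sum_iG_i(x_i;\lambda)=\mathcal L(x;\lambda)-D(\lambda)$.

### C. Basic Properties

Fix any positive constant $L\ge\|\sum_iA_iA_i^\top/c_i\|$. The constant $L_D=\|A\|_F^2/c_F$ of [1] is one admissible choice. For all $v$ and $x$,
$$\sum_i\|A_i^\top v\|^2/c_i\le L\|v\|^2,\qquad\|Ax\|^2\le L\|x\|_c^2. \tag{3}$$

**Lemma 1.** Suppose A1 holds. For $x_i\in\mathcal X_i$ and $\lambda,v\in\mathbb R^m$:

1) $G_i(x_i;\lambda)\ge\frac{c_i}2\|x_i-x_i(\lambda)\|^2$.
2) $D$ is concave, $\nabla D(\lambda)=Ax(\lambda)-b$, and $D(\lambda+v)\ge D(\lambda)+\langle\nabla D(\lambda),v\rangle-\frac L2\|v\|^2$.
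3) $\sqrt{G_i(x_i;\lambda+v)}\le\sqrt{G_i(x_i;\lambda)}+\|A_i^\top v\|/\sqrt{2c_i}$.

*Proof.* Part 1) is the quadratic growth of a strongly convex function at its minimizer. Add $\langle A_i^\top v,x_i\rangle$ to both sides of 1) and minimize over $x_i$. This gives the first inequality in
$$-\frac{\|A_i^\top v\|^2}{2c_i}\le D_i(\lambda+v)-D_i(\lambda)-\langle v,A_ix_i(\lambda)\rangle\le0 .$$
The second follows by evaluating $\mathcal L_i(\cdot\,;\lambda+v)$ at $x_i(\lambda)$. Summing over $i$ and using (3) proves 2). The first inequality also gives
$$G_i(x_i;\lambda+v)\le G_i(x_i;\lambda)+\langle A_i^\top v,x_i-x_i(\lambda)\rangle+\frac{\|A_i^\top v\|^2}{2c_i}.$$
By 1), the inner product is at most $\|A_i^\top v\|\sqrt{2G_i(x_i;\lambda)/c_i}$, which proves 3). ∎

## III. Asynchronous and Inexact DD-DO Algorithm

### A. Asynchrony

We number the updates of the coordinator by $t=0,1,\dots$, and set $\lambda^t=\lambda^0$ for $t<0$. At update $t$, the coordinator holds a response $x_i^t$ that agent $i$ computed from $\lambda^{t-\delta_i^t}$.

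*Assumption A2:* There is an integer $\tau\ge0$ such that $0\le\delta_i^t\le\tau$ for all $i$ and $t$.

The model of [1, eq. (16a)] satisfies A2 with $\tau=2k_0$, since deleting the slots in which the coordinator is idle cannot increase a delay. In [1], the number of updates up to slot $k$ is $T\ge(k+1)/(k_0+1)$. Hence a bound $\mathcal O(1/T)$ below is a bound $\mathcal O(1/k)$ on their clock.

### B. Inexactness

*Assumption A3:* For all $i$ and $t$, we have $x_i^t\in\mathcal X_i$ and $G_i(x_i^t;\lambda^{t-\delta_i^t})\le\varepsilon_i$.

This is the accuracy criterion of [1], [6]. We write $\varepsilon=\sum_i\varepsilon_i$. Within A2 and A3, the delays and errors are arbitrary.

### C. Asynchronous and Inexact DD-DO Algorithm

> **Algorithm 1** (Algorithm 2 of [1], indexed by coordinator updates and run without a stopping test)
>
> **Input:** $\alpha>0$ and $\lambda^0\ge0$. For $t=0,1,\dots$:
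>
> **S1 (Collecting responses):** Read the stored responses $x^t=(x_i^t)_{i\in\mathcal N}$.
>
> **S2 (Updating dual variable):** Set $\nu^t=Ax^t-b$ and $\lambda^{t+1}=[\lambda^t+\alpha\nu^t]^+$.

We use the notation
$$a=\alpha L,\qquad\sigma^t=\lambda^{t+1}-\lambda^t,\qquad q_t=\frac{\|\sigma^t\|}{\alpha\sqrt{2L}},\qquad\Delta_t(z)=\frac{\|\lambda^{t+1}-z\|^2-\|\lambda^t-z\|^2}{2\alpha}.$$
Thus $\|\sigma^t\|^2/(2\alpha)=aq_t^2$ and $\sqrt{L/2}\,\|\sigma^t\|=aq_t$. Also, $q_t=0$ for $t<0$.

Different agents answer different multipliers. The next lemma refers all responses to a common one.

**Lemma 2.** Suppose A1–A3 hold. If $\mu-\lambda^{t-\delta_i^t}=\sum_{j=0}^\tau w_{ij}\sigma^{t-j}$ with $|w_{ij}|\le w_j$ for all $i,j$, then
$$\sqrt{G(x^t;\mu)}\le\sqrt\varepsilon+a\sum_{j=0}^\tau w_jq_{t-j}.$$

*Proof.* Lemma 1 gives $\sqrt{G_i(x_i^t;\mu)}\le\sqrt{\varepsilon_i}+\sum_jw_j\|A_i^\top\sigma^{t-j}\|/\sqrt{2c_i}$. Take the Euclidean norm over $i$, and apply the triangle inequality and (3). ∎

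## IV. Main Result

Throughout this section, A1–A3 hold and the step size satisfies
$$0<\theta:=\alpha L\,(\tau+\tfrac12)<1. \tag{4}$$
This includes every step size allowed in [1]. Put
$$r=\tau+\tfrac12,\qquad\eta=\frac{(1+3\theta)\,\varepsilon}{(1-\theta)^2},\qquad\beta=\frac{3r}{1-\theta}.$$
Sections IV-A and IV-B establish stability in terms of the coarse error level $\eta$. Section IV-C derives the sharp floor.

### A. Bound of the Dual Value

**Lemma 3.** For every $z\ge0$,
$$\langle\nu^t,\sigma^t\rangle\ge2aq_t^2,\qquad\Delta_t(z)+\mathcal L(x^t;z)\le\mathcal L(x^t;\lambda^{t+1})-aq_t^2. \tag{5}$$

*Proof.* The projection satisfies $\langle\sigma^t-\alpha\nu^t,z-\lambda^{t+1}\rangle\ge0$. Taking $z=\lambda^t$ gives the first claim. The second follows from the identity $\Delta_t(z)=\langle\sigma^t,\lambda^{t+1}-z\rangle/\alpha-aq_t^2$. ∎

As is usual for delayed iterations, we add a memory of recent steps to the dual error:
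$$U_t=\sum_{j=1}^\tau(\tau+1-j)q_{t-j}^2,\qquad E_t=h(\lambda^t)+\frac arU_t,\qquad V_t=\frac{\|\lambda^t-\lambda^*\|^2}{2\alpha}+\beta E_t .$$
Note that $E_0=D^*-D(\lambda^0)$.

**Lemma 4.** For all $t\ge0$ and $z\ge0$, we have $E_{t+1}-E_t\le a\eta$ and
$$\Delta_t(z)+\beta(E_{t+1}-E_t)+E_{t+1}\le\eta+D^*-\mathcal L(x^t;z)\le\eta+h(z). \tag{6}$$
In particular,
$$V_{t+1}\le V_t+\eta-E_{t+1}. \tag{7}$$

*Proof.* Let $\hat\varepsilon=\varepsilon/(1-\theta)^2$ and
$$Y=\sqrt\varepsilon+a\Big(\frac{q_t}2+\sum_{j=1}^\tau q_{t-j}\Big),\qquad Q=\frac1r\Big(\frac{q_t^2}2+\sum_{j=1}^\tau q_{t-j}^2\Big).$$
Since $\sqrt\varepsilon=(1-\theta)\sqrt{\hat\varepsilon}$ and $ar=\theta$, Jensen's inequality gives $Y^2\le(1-\theta)\hat\varepsilon+\theta Q$.

By Lemma 1 and (3), $\|\nu^t-\nabla D(\lambda^t)\|^2\le2LG(x^t;\lambda^t)$. Hence Lemmas 1–3 give
$$\begin{aligned}h(\lambda^{t+1})-h(\lambda^t)&\le-\langle\nu^t,\sigma^t\rangle+2aq_t\sqrt{G(x^t;\lambda^t)}+a^2q_t^2\\&\le2aq_t(Y-q_t)\le a(Y^2-q_t^2).\end{aligned}$$
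Moreover $U_{t+1}-U_t=r(q_t^2-Q)$, so
$$E_{t+1}-E_t\le a(Y^2-Q)\le a(1-\theta)(\hat\varepsilon-Q). \tag{8}$$
This proves the first claim.

Next, Lemma 2, the Cauchy–Schwarz inequality and $a<2$ give
$$G(x^t;\lambda^{t+1})\le(Y+\tfrac a2q_t)^2\le(1+\tfrac a2)Y^2+aq_t^2 .$$
Combine this with (5) and $U_{t+1}\le2\tau rQ$ to get
$$\Delta_t(z)+\mathcal L(x^t;z)-D^*+E_{t+1}\le(1+\tfrac a2)Y^2+2a\tau Q\le\hat\varepsilon+3\theta Q .$$
The last step uses $(1+\frac a2)(1-\theta)\le1$ and $(1+\frac a2)\theta+2a\tau\le3\theta$. Adding $\beta$ times (8) cancels $Q$ and proves (6). The choice $z=\lambda^*$ gives (7). ∎

The next proof uses earlier iterates as comparison points, a device from last-iterate analysis [11]. It also uses the classical bound on the number of pairwise obtuse vectors.

**Theorem 5.** Let $\Gamma_T=\min\{2m,\ 2+\ln(1+aT)\}$. For every $T\ge1$,
$$D^*-D(\lambda^T)\le\eta\,\Gamma_T+\min\{E_0,\ \eta+V_0/T\}.$$

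*Proof.* We may assume $\eta>0$, since the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$. Let $E_*=\min_{0\le t\le T}E_t$. By (7), $E_*\le\min\{E_0,\eta+V_0/T\}$. It therefore suffices to prove $h(\lambda^T)\le E_*+\eta\Gamma_T$.

For a level $\ell\in[E_*,E_T)$, let $t_\ell<T$ be the last time up to $T$ at which $E_t\le\ell$. Put
$$n(\ell)=T-t_\ell,\qquad y_\ell=\lambda^{t_\ell}-\lambda^T,\qquad S(\ell)=\sum_{t=t_\ell+1}^T(E_t-\ell)>0 .$$
Let $\ell'$ be another such level. Sum (6) over $t_\ell\le t<T$ with $z=\lambda^{t_{\ell'}}$. Since $h(z)\le\ell'$ and $E_T>E_{t_\ell}$,
$$\frac{2\langle y_\ell,y_{\ell'}\rangle-\|y_\ell\|^2}{2\alpha}+S(\ell)\le n(\ell)(\eta+\ell'-\ell). \tag{9}$$

*The bound $2m$.* Adding to (9) its special case $\ell'=\ell$ gives
$$\langle y_\ell,y_{\ell'}\rangle<\alpha\,n(\ell)(2\eta+\ell'-\ell).$$
Suppose $h(\lambda^T)>E_*+2m\eta$. The levels $E_*+2j\eta$, $0\le j\le m$, then give $m+1$ vectors $y_\ell$ with pairwise negative inner products. By convexity, each also satisfies $\langle\nabla h(\lambda^T),y_\ell\rangle\le\ell-h(\lambda^T)<0$.

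We thus have $m+2$ vectors $v_j\in\mathbb R^m$ with pairwise negative inner products. They satisfy a nontrivial relation $\sum_jp_jv_j=0$ with $\sum_jp_j=0$. The vector $\sum_{p_j>0}p_jv_j=\sum_{p_j<0}|p_j|v_j$ then has negative squared norm, a contradiction.

*The logarithmic bound.* Since $h(\lambda^T)\le E_T$, we may assume $E_T\ge E_*+2\eta$. Let $I(\ell)=\int_\ell^{E_T}n(u)\,du$. For $u\ge\ell$, at least $n(u)$ indices $t\in(t_\ell,T]$ have $E_t>u$. Hence $I(\ell)\le S(\ell)\le\eta\,n(\ell)$, where the second step is (9) with $\ell'=\ell$. As $I'=-n$ almost everywhere and $n\le T$,
$$I(\ell)\le\eta T\,e^{-(\ell-E_*)/\eta}.$$
On the other hand, $E_{t+1}-E_t\le a\eta$ gives $n(u)\ge(E_T-u)/(a\eta)$, so $I(E_T-2\eta)\ge2\eta/a$. Comparing the two bounds yields $E_T\le E_*+2\eta+\eta\ln(aT/2)$. ∎

### B. Bound of the Norm of Dual Variable

Under A1 the set of optimal multipliers may be unbounded. The iterates are nevertheless bounded.

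**Theorem 6.** There is a constant $\Lambda$, depending only on problem (2) and on $\lambda^0$ and $\eta$, such that $\|\lambda^t-\lambda^0\|\le\Lambda$ for all $t$. If $Ax^\circ\le b-\varsigma\mathbf 1$ with $\varsigma>0$, then in addition
$$\|\lambda^t-\lambda^*\|^2\le\max\Big\{2\alpha V_0,\ 2\alpha\beta\eta+\frac{2(F(x^\circ)-F^*+\eta)^2}{\varsigma^2}\Big\}. \tag{10}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the subspace parallel to the affine hull of $\mathcal X$. Let $\varrho>0$ be the radius of a relative ball around $x^\circ$ contained in $\mathcal X$. Minimizing over this ball gives
$$D(\lambda)\le\max_{\mathcal X}F-\langle\lambda,b-Ax^\circ\rangle-\varrho\|\Pi A^\top\lambda\|.$$
Theorem 5 gives $D(\lambda^t)\ge D(\lambda^0)-2m\eta$. Hence the nonnegative quantities $\langle\lambda^t,b-Ax^\circ\rangle$ and $\|\Pi A^\top\lambda^t\|$ are uniformly bounded.

Hoffman's bound [15] states that, for each matrix $M$, there is a constant $H$ with $\operatorname{dist}(\lambda,\{d\ge0:Md=0\})\le H\|M\lambda\|$ for all $\lambda\ge0$. Therefore all iterates lie within a fixed distance $B$ of the cone
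$$\mathcal C=\{d\ge0:\ \Pi A^\top d=0,\ \langle d,b-Ax^\circ\rangle=0\}.$$
Let $P$ be the orthogonal projector onto the span of $\mathcal C$. Then $\|\lambda^t-P\lambda^t\|\le B$. Also $P\nu^t=0$, because $\langle d,Ax-b\rangle=0$ for all $d\in\mathcal C$ and $x\in\mathcal X$.

Let $\mathcal J$ be the set of coordinates in which some element of $\mathcal C$ is positive. Choose $d\in\mathcal C$ with $d_j\ge B$ for all $j\in\mathcal J$, and put $y^t=P\lambda^t-d$. Write $\sigma^t=\alpha\nu^t+\pi^t$, where $\pi^t\ge0$, and $\pi_j^t>0$ only if $\lambda_j^{t+1}=0$. In such a coordinate, $y_j^{t+1}\le B-d_j\le0$ if $j\in\mathcal J$, and $y_j^{t+1}=0$ otherwise. Thus
$$\|y^{t+1}\|^2-\|y^t\|^2\le2\langle y^{t+1},P\sigma^t\rangle=2\langle y^{t+1},\pi^t\rangle\le0 .$$
It follows that $\|\lambda^t-d\|\le B+\|\lambda^0-d\|$, and we may take $\Lambda=B+2\|\lambda^0-d\|$.

For (10) we use the level-set argument of [8]. Any $\lambda\ge0$ with $h(\lambda)\le\eta$ satisfies $\varsigma\|\lambda\|\le F(x^\circ)-F^*+\eta$. By (7), either $V_{t+1}\le V_t$ or $E_{t+1}\le\eta$. In the latter case, $\|\lambda^{t+1}-\lambda^*\|^2\le\|\lambda^{t+1}\|^2+\|\lambda^*\|^2$ shows that $2\alpha V_{t+1}$ is at most the second term in (10). Induction on $t$ finishes the proof. ∎

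### C. Convergence Analysis

We study the same averages as [1]:
$$\bar x^T=\frac1T\sum_{t=0}^{T-1}x^t,\qquad\bar\lambda^T=\frac1T\sum_{t=1}^T\lambda^t .$$
The floor is determined by
$$\omega=\begin{cases}\dfrac{(a\tau)^2}{4\,(1-a(\tau+1))},&a(3\tau+2)<2,\\[3mm]2\theta-1,&a(3\tau+2)\ge2.\end{cases} \tag{11}$$
In the first case $0\le\omega\le a\tau/2<1/3$. In the second, $0\le\omega<1$. Define also
$$W=4V_0+\frac{3\eta+E_0}a,\qquad W_T'=(\tau+1)(E_0+\eta\Gamma_T).$$
Since $\Gamma_T\le2m$, the quantity $W_T'$ is bounded in $T$.

**Lemma 7.** For all $T\ge1$ and $z\ge0$,
$$\mathcal L(\bar x^T;z)-D^*\le\frac\varepsilon{1-\omega}+\frac1T\Big(W+\frac{\|z-\lambda^0\|^2}{2\alpha}\Big). \tag{12}$$
The same holds with $D(\bar\lambda^T)$ in place of $D^*$ and $W+W_T'$ in place of $W$.

*Proof.* Summing (6) and using convexity gives the coarse estimate
$$\mathcal L(\bar x^T;z)-D(\bar\lambda^T)\le\eta+\frac1T\Big(\beta E_0+\frac{\|z-\lambda^0\|^2}{2\alpha}\Big). \tag{13}$$
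If $aT<1$, then $\eta+\beta E_0/T\le W/T$ and both claims follow. So assume $aT\ge1$. Write $\operatorname{av}$ for the average over $0\le t<T$, and put
$$q^2=\operatorname{av}q_t^2,\qquad J=\tfrac12\operatorname{av}\|x^t-\bar x^T\|_c^2,\qquad\bar\nu=A\bar x^T-b .$$
For each $j\ge0$, the shifted sequence satisfies $\operatorname{av}q_{t-j}^2\le q^2$.

*Step 1: a reference multiplier inside the delay window.* Let
$$s=\max\{-\tau/2,\ \tau+1-1/a\}<\tfrac12,\qquad\mu^t=\lambda^t+s\xi^t,$$
where $\xi^t=\sigma^t$ if $s\ge0$, and $\xi^t=\frac1\tau\sum_{j=1}^\tau\sigma^{t-j}$ if $s<0$.

If $s\ge0$, then $\mu^t=(1-s)\lambda^t+s\lambda^{t+1}$, and Lemma 2 applies with $w_0=s$ and $w_1=\dots=w_\tau=1$.

If $s<0$, then $\mu^t=(1-\rho)\lambda^t+\rho\lambda^{t-\tau}$ with $\rho=-s/\tau\le\frac12$. For $1\le j\le\tau$, the coefficient of $\sigma^{t-j}$ in $\mu^t-\lambda^{t-\delta_i^t}$ is $1-\rho$ or $-\rho$. So Lemma 2 applies with $w_0=0$ and $w_1=\dots=w_\tau=1-\rho$.

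In both cases $\mu^t\ge0$ and $\sum_jw_j=\tau+s$. Minkowski's inequality over $t$ gives
$$\operatorname{av}G(x^t;\mu^t)\le\big(\sqrt\varepsilon+a(\tau+s)q\big)^2. \tag{14}$$

*Step 2: the gain from averaging.* We have
$$\mathcal L(x^t;\lambda^{t+1})=D(\mu^t)+G(x^t;\mu^t)+\langle\nu^t,\sigma^t-s\xi^t\rangle .$$
Insert this in (5), and add $(1/a-1+s)(\langle\nu^t,\sigma^t\rangle-2aq_t^2)$ to the right side. Both factors are nonnegative, so
$$\Delta_t(z)+\mathcal L(x^t;z)-D(\mu^t)\le G(x^t;\mu^t)+\frac{\langle\nu^t,\zeta^t\rangle}a-(2-a+2as)q_t^2, \tag{15}$$
where $\zeta^t=(1+as)\sigma^t-as\xi^t$. This vector is a convex combination of $\sigma^t,\dots,\sigma^{t-\tau}$ with weights independent of $t$. Indeed, it equals $\sigma^t$ if $s\ge0$, and $1+as>0$ always. Therefore $\operatorname{av}\|\zeta^t\|^2\le2\alpha^2Lq^2$, and
$$\operatorname{av}\zeta^t=(\hat\lambda-\lambda^0)/T$$
for a convex combination $\hat\lambda$ of $\lambda^T,\dots,\lambda^{T-\tau}$.

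By (3), $\operatorname{av}\|\nu^t-\bar\nu\|^2\le2LJ$. Hence
$$\frac1a\operatorname{av}\langle\nu^t-\bar\nu,\zeta^t\rangle\le2q\sqrt J\le J+q^2 .$$
Strong convexity gives $\operatorname{av}\mathcal L(x^t;z)\ge\mathcal L(\bar x^T;z)+J$. When (15) is averaged, the two terms $J$ cancel, and (14) yields
$$\begin{aligned}\mathcal L(\bar x^T;z)-\operatorname{av}D(\mu^t)\le{}&\big(\sqrt\varepsilon+a(\tau+s)q\big)^2-\kappa q^2\\&+\frac{\|z-\lambda^0\|^2}{2\alpha T}+\frac{\langle\bar\nu,\hat\lambda-\lambda^0\rangle}{aT},\end{aligned} \tag{16}$$
where $\kappa=1-a+2as$.

In the first case of (11), $s=-\tau/2$ and $\kappa=1-a(\tau+1)>0$. In the second, $\kappa=a(\tau+s)=2\theta-1\ge0$. In both cases $a(\tau+s)=\sqrt{\omega\kappa}$. By the Cauchy–Schwarz inequality,
$$\big(\sqrt\varepsilon+\sqrt{\omega\kappa}\,q\big)^2-\kappa q^2\le\frac\varepsilon{1-\omega}.$$

*Step 3: the boundary term.* By (7) and convexity, $\|\hat\lambda-\lambda^*\|^2\le2\alpha(V_0+\eta T)$. It follows that
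$$\beta E_0+\frac{\|\hat\lambda-\lambda^0\|^2}{2\alpha}\le4V_0+2\eta T.$$
Apply (13) with $z=\hat\lambda$, and use $D(\bar\lambda^T)\le D^*$ and $\mathcal L(\bar x^T;\lambda^0)\ge D^*-E_0$:
$$\langle\bar\nu,\hat\lambda-\lambda^0\rangle=\mathcal L(\bar x^T;\hat\lambda)-\mathcal L(\bar x^T;\lambda^0)\le3\eta+E_0+\frac{4V_0}T .$$
Since $aT\ge1$, the last term of (16) is at most $W/T$. As $D(\mu^t)\le D^*$, this proves (12).

*Step 4: the dual average.* The possibly empty sum $\sum_{t=\tau+1}^{T-1}\mu^t$ involves only $\lambda^1,\dots,\lambda^T$, each with total weight at most one. Thus
$$T\bar\lambda^T=\sum_{t=\tau+1}^{T-1}\mu^t+\sum_{j=1}^Tp_j\lambda^j,\qquad p_j\ge0,\quad\sum_jp_j=\min\{T,\tau+1\}.$$
Convexity of $h$, the inequality $h(\mu^t)\ge0$ and Theorem 5 give $h(\bar\lambda^T)\le\operatorname{av}h(\mu^t)+W_T'/T$. Substituting this in (16) proves the second claim. ∎

We can now state the main theorem. Its four parts correspond to those of [1, Thm. 9].

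**Theorem 8.** Suppose A1–A3 hold and $0<\alpha<1/((\tau+\frac12)L)$. Let $\omega$ be given by (11). For every $T\ge1$, Algorithm 1 satisfies the following.

a) *Constraint violation:*
$$\big\|[A\bar x^T-b]^+\big\|\le\frac\Lambda{\alpha T}.$$

b) *Primal value:*
$$-\frac{\Lambda\|\lambda^*\|}{\alpha T}\le F(\bar x^T)-F^*\le\frac\varepsilon{1-\omega}+\frac{W+\|\lambda^0\|^2/(2\alpha)}T.$$

c) *Dual value:*
$$0\le D^*-D(\bar\lambda^T)\le\frac\varepsilon{1-\omega}+\frac{W+W_T'+V_0}T.$$

d) *Primal variable:*
$$\frac{c_F}2\|\bar x^T-x^*\|^2\le\frac\varepsilon{1-\omega}+\frac{W+V_0}T.$$

*Proof.* a) Summing $\alpha\nu^t\le\sigma^t$ gives $\alpha T(A\bar x^T-b)\le\lambda^T-\lambda^0$. Take positive parts and apply Theorem 6.

b) The lower bound follows from a) and
$$F^*\le\mathcal L(\bar x^T;\lambda^*)\le F(\bar x^T)+\|\lambda^*\|\,\big\|[A\bar x^T-b]^+\big\|.$$
The upper bound is (12) with $z=0$.

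c) Apply the second claim of Lemma 7 with $z=\lambda^*$, and use $\mathcal L(\bar x^T;\lambda^*)\ge D^*$.

d) By Lemma 1, the left side is at most $\mathcal L(\bar x^T;\lambda^*)-D^*$. Apply (12) with $z=\lambda^*$. ∎

**Remark 1.** *(Comparison of Floors)* Let $\varepsilon>0$, $L=L_D$ and $\tau=2k_0$, and take a step size allowed in [1], so that (4) holds and $a<1/2$. In the first case of (11), our floor is below $\frac32\varepsilon<N_0$. In the second case, $k_0\ge1$ and $a\tau\ge\frac12$. Our floor is then $\varepsilon/(2(1-\theta))$, while $N_0>\varepsilon/(1-\theta)^2$. At $\theta=\frac12$, our floor is below $\frac87\varepsilon$, while $N_0>2(k_0+1)\varepsilon$.

To state a complexity bound, let $R>0$ satisfy $\|\lambda^*\|\le R$, and define
$$\operatorname{err}(x)=F(x)-F^*+2R\,\big\|[Ax-b]^+\big\|.$$
On $\mathcal X$, this dominates both $|F(x)-F^*|$ and $R\|[Ax-b]^+\|$.

**Corollary 9.** If $\lambda^0=0$ and $\alpha=1/((2\tau+1)L)$, then
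$$\operatorname{err}(\bar x^T)\le\frac87\,\varepsilon+\frac{(2\tau+1)(11LR^2+30\varepsilon)}T .$$

*Proof.* Here $\omega=\tau/(8\tau+4)<1/8$, $\eta=10\varepsilon$ and $\beta=3(2\tau+1)$. Lemma 1 and $\langle\nabla D(\lambda^*),\lambda^*\rangle=0$ give $E_0\le LR^2/2$. Hence $W\le(2\tau+1)(\frac{17}2LR^2+30\varepsilon)$. Maximize (12) over $z\ge0$ with $\|z\|\le2R$. ∎

## V. Illustrative Examples

The examples in this section are analytic and show which estimates cannot be improved.

### A. Tightness of the Error Floor

Consider first one agent with $f(x)=x^2/2$ on $[-2,2]$ and the constraint $x\le0$. Take $L=1$, $\varepsilon=\frac12$, $\lambda^0=0$ and zero delays.

* The responses $x^t\equiv-1$ are admissible and keep $\lambda^t=0$. The errors in b) and d) then equal $\varepsilon$.
* The responses $x^t=1-\lambda^t$ are admissible and give $\lambda^t=1-(1-a)^t\to1$. The error in c) tends to $\varepsilon$, and the violation equals $\lambda^T/(\alpha T)$.

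So none of the three floors can be below $\varepsilon$, and the order $1/T$ in a) is attained.

Let $\Phi(a,\tau)$ be the supremum of $\limsup_{T\to\infty}(F(\bar x^T)-F^*)/\varepsilon$ over all problems and executions satisfying A1–A3 with $\alpha L=a$ and $\varepsilon>0$.

**Theorem 10.**

a) For $0<a<2$,
$$\Phi(a,0)=\frac1{\min\{1,\,2-a\}}.$$

b) Uniformly in $\tau\ge1$, as $a\tau\to0$,
$$\Phi(a,\tau)=1+\tfrac14(a\tau)^2+\mathcal O\big((a\tau)^{5/2}\big).$$

*Proof.* Both upper bounds follow from Theorem 8 and (11). We prove the lower bounds.

a) The preceding example covers $a\le1$. For $1<a<2$, let $p=2/(2-a)>2$ and $K>0$. Take one agent with variable $(x,w)\in\mathbb R^2$, the constraint $x\le0$, and
$$f(x,w)=\tfrac12(x^2+w^2)+Kw-px,\qquad\mathcal X=\{|x|\le Kw\le p\}.$$
Here $L=1$ and $F^*=0$. For $\lambda=p+u$, the Lagrangian is at least $\frac12x^2+ux+|x|$. Hence $D(p+u)\ge-\frac12(|u|-1)^2$ when $|u|\ge1$.

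Consider
$$\lambda^t=p-(-1)^t(p-1),\qquad x^t=(-1)^tp,\qquad w^t=p/K .$$
Since $ap=2(p-1)$, this obeys S2. The subproblem error is at most
$$\frac{p^2}2-p(p-1)+p+\frac{p^2}{2K^2}+\frac{(p-2)^2}2=2+\frac{p^2}{2K^2}=:\varepsilon .$$
The average tends to $(0,p/K)$, whose cost is at least $p$. Letting $K\to\infty$ gives $\Phi(a,0)\ge p/2=1/(2-a)$.

b) Take two agents with variables $(x_i,w_i)\in[-1,1]\times[0,1]$, the constraint $x_1+x_2\le0$, and
$$f_i(x_i,w_i)=\tfrac12(x_i^2+w_i^2)+Kw_i-x_i,\qquad K\ge1 .$$
Let $\varepsilon_1=\varepsilon_2=\frac12$. Then $L=2$, $\alpha=a/2$, $\varepsilon=1$ and $F^*=0$. At $\lambda=1+u$ with $|u|\le1$,
$$G_i=\tfrac12(x_i+u)^2+Kw_i+\tfrac12w_i^2 .$$

Let $\vartheta=a\tau$ be small, and set
$$N=\lceil\vartheta^{-1/2}\rceil,\qquad v=\vartheta/2,\qquad p=1-v(1+N\vartheta)>0 .$$
Let $\chi^t$ alternate between $+1$ and $-1$ in blocks of length $N\tau$, starting with $+1$. Prescribe $\lambda^0=1$ and
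$$x_1^t=p+v\chi^t,\qquad x_2^t=-p+v\chi^t .$$
By S2, $u^t=\lambda^t-1$ satisfies $u^{t+1}=u^t+av\chi^t$ and $0\le u^t\le N\vartheta v$.

Choose the delays so that agent 1 answers the smallest of $u^{t-\tau},\dots,u^t$, denoted $u_1^t$, and agent 2 answers the largest, denoted $u_2^t$. Then $|x_i^t+u_i^t|\le1$. So we can choose $w_i^t\in[0,1/(2K)]$ with $G_i=\frac12$, and A2 and A3 hold. For this choice,
$$K(w_1^t+w_2^t)\ge1-p^2+p(u_2^t-u_1^t)-\frac12\sum_{i=1}^2(v\chi^t+u_i^t)^2-\frac1{4K^2}.$$

The difference $u_2^t-u_1^t$ is nonnegative. It equals $\vartheta v$ whenever $\chi^{t-\tau},\dots,\chi^{t-1}$ agree, which happens with limiting frequency at least $1-1/N$. The averages of $x_1^t$ and $x_2^t$ tend to $p$ and $-p$, and together contribute $p^2$ to the cost. Letting $K\to\infty$, we obtain
$$\Phi(a,\tau)\ge1+p\Big(1-\frac1N\Big)\vartheta v-v^2(1+N\vartheta)^2=1+\frac{\vartheta^2}4\big(1-\mathcal O(\sqrt\vartheta)\big).\qquad∎$$

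### B. Tightness of the Convergence Rate

We now allow any deterministic coordinator. It knows all problem data except the local feasible sets, and chooses each $\lambda^t\ge0$ from the responses received so far. After $T$ updates, it must output a point of $\mathcal X$.

The proof combines two known ideas. Nonsmooth problems can be viewed as inexact smooth ones [5], and sparse points of a simplex have large norm, as in the lower bound for the Frank–Wolfe method [16].

**Theorem 11.** Let $0<\varepsilon\le LR^2/4$ and $n=\lceil T/(\tau+1)\rceil$. For every such coordinator, there are a problem with $\|\lambda^*\|\le R$ and an execution satisfying A1–A3 whose output $x$ has
$$\operatorname{err}(x)\ge\frac R4\sqrt{\frac{L\varepsilon}n}.$$

*Proof.* Put $m=2n$, $M=\sqrt{L\varepsilon}$ and $\gamma=M/(R\sqrt n)\le L/2$. For a nonempty $S\subseteq\{1,\dots,m\}$, take
$$\begin{aligned}f_1(x_1)&=\|x_1\|^2/L,&\mathcal X_1&=M\operatorname{conv}\{e_j:j\in S\},\\f_2(x_2)&=\|x_2\|^2/(2\gamma),&\mathcal X_2&=[-2M,2M]^m,\end{aligned}$$
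with the constraint $x_1-x_2\le0$. Assumption A1 holds, and $L$ is admissible because $L/2+\gamma\le L$.

Run the coordinator on $S=\{1,\dots,m\}$. For this problem,
$$x_1^*=x_2^*=\frac Mm\mathbf 1,\qquad\lambda^*=\frac{x_2^*}\gamma,\qquad\|\lambda^*\|=\frac R{\sqrt2},\qquad F^*=\frac\varepsilon m+\frac{MR}{4\sqrt n}.$$
The responses are refreshed only when $\tau+1$ divides $t$. Agent 2 answers exactly. Agent 1 returns $Me_j$ for an index $j$ minimizing $\lambda_j^t$. This is $\varepsilon$-accurate because $0\le f_1\le\varepsilon$ on $\mathcal X_1$.

At most $n$ indices are returned. The same responses are admissible for the problem in which $S$ consists of these indices only. The output must belong to the local feasible sets of that problem too, so $x_1\ge0$ and $\|x_1\|\ge M/\sqrt n$.

Now use $f_1(x_1)\ge\varepsilon/m$, $f_2(x_2)\ge R\|x_2\|-\gamma R^2/2$ and $\|x_1\|\le\|x_2\|+\|[x_1-x_2]^+\|$. They give
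$$\operatorname{err}(x)\ge\frac{MR}{\sqrt n}-\frac{MR}{2\sqrt n}-\frac{MR}{4\sqrt n}=\frac{MR}{4\sqrt n}.\qquad∎$$

Thus, for a fixed $C\ge2$, guaranteeing $\operatorname{err}\le C\varepsilon$ requires $\lceil T/(\tau+1)\rceil\ge LR^2/(16C^2\varepsilon)$. By Corollary 9, Algorithm 1 needs $\mathcal O((\tau+1)LR^2/\varepsilon)$ updates. This is the optimal order as $\varepsilon/(LR^2)\to0$.

**Remark 2.** *(When the Slower Rate Occurs)* The rate $1/\sqrt T$ does occur if part 3) of A1 fails, even without delays. Take $f(x)=x^2/2$ on $[0,1]$, the constraint $x\le0$, $\varepsilon=\frac12$ and $\lambda^0=0$. The responses $x^t=1/(2+2\lambda^t)$ are admissible and give $(1+\lambda^{t+1})^2\ge(1+\lambda^t)^2+\alpha$. The violation is therefore at least $(\sqrt{1+\alpha T}-1)/(\alpha T)$.

### C. Necessity of Averaging

The factor $\Gamma_T$ in Theorem 5 has the correct order.

**Proposition 12.** Let $a\le1$, $aT\ge4$ and $m'=\min\{m,\lfloor\log_4(aT)\rfloor\}$. There are a problem with $m$ constraints and an execution without delays, started at $\lambda^0=\lambda^*$, such that $D^*-D(\lambda^T)\ge m'\varepsilon/8$.

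*Proof.* Put $n_0=0$, and for $j\ge1$ put $n_j=4^{j-1}\lceil2/a\rceil$ and $a_j=2/n_j\le a$. Then $n_{m'}\le T$. Take $f(x)=\|x\|^2/2$ on $[-1,1]^m$, $A=\operatorname{diag}(\sqrt{a_j/a})$ and $b=0$, with $L=1$, $\varepsilon=\frac12$ and $\lambda^0=\lambda^*=0$.

Write $v^t=A\lambda^t$. Let $x^t=e_j-v^t$ for $T-n_j\le t<T-n_{j-1}$ and $j\le m'$, and let $x^t=0$ at earlier times. Then $v_j^{t+1}=v_j^t+a_jx_j^t$, so $v^t\in[0,1]^m$ and A3 holds. For $j\le m'$,
$$v_j^T=(1-a_j)^{n_{j-1}}-(1-a_j)^{n_j}\ge\tfrac12-e^{-2}>1/\sqrt8 .$$
The claim follows from $h(\lambda^T)=\frac12\|v^T\|^2$. ∎

## VI. Conclusion

Asynchronous and inexact dual decomposition keeps the rate $\mathcal O(1/k)$, and its iteration complexity is optimal among deterministic coordinators. For small $\alpha L\tau$, the averaged iterates lose little more than the subproblem tolerance itself. In the worst case, delays raise the floor of the primal value by the relative amount $(\alpha L\tau)^2/4$, to leading order.

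We have not determined the exact floor when $\tau\ge1$ and $\alpha L\tau$ is of order one. For the dual value and the primal distance, our examples match the leading term $\varepsilon$ but not the second-order term. The constants multiplying $1/T$ have not been optimized.
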